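# ZERO CROSSINGS OF FUNCTIONAL PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Functional principal components of high order are expected to oscillate because they are orthogonal to their predecessors. We determine how much oscillation orthogonality enforces. For $k\ge1$, the largest number of orthonormal functions on $[0,1]$ that are bounded by $M$ and change sign at most $k$ times is of exact order $kM^2\log^2(eM)$. For $k=1$ it is asymptotic to $4\pi^{-2}M^2\log^2M$ as $M\to\infty$. For a nondecreasing sequence $(M_r)$, an infinite orthonormal system with sup-norms $O(M_r)$ and boundedly many sign changes exists if and only if $\sum_{r\le N}M_r^{-2}=O(\log^2N)$. The examples are eigenfunctions of Gaussian random functions with smooth paths. For peaks and valleys, and for nodal sets in dimension two or more, the sharp bounds contain no logarithm.

**1. Introduction.** Functional principal component analysis describes a random function $X\in L^2[0,1]$ through its Karhunen–Loève expansion $X=\mu+\sum_r\beta_r\gamma_r$, where the $\gamma_r$ are orthonormal eigenfunctions of the covariance operator. These functions are usually interpreted by their signs. In studies of interest rates and implied volatilities, components with zero, one and two sign changes are called level, slope and curvature factors; see Lord and Pelsser (2007).

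When discussing bandwidth choice, Benko, Härdle and Kneip (2009, Section 2.1) argue that orthogonality forces the zero crossings, peaks and valleys of $\gamma_r$ to become more numerous as $r$ grows. Orthogonality alone is not enough, since no Haar function changes sign more than once. However, their Assumption 1 also requires a common bound for the eigenfunctions, and this excludes the Haar system. Their theorems do not use the remark, but it raises a natural question. *How many zero crossings does a bound on the amplitude enforce, and how far can the bound be relaxed before none are enforced?*

Classical oscillation theory requires additional structure. The $r$th eigenfunction of an oscillation kernel has exactly $r-1$ sign changes [Gantmacher and Krein (2002)]. A function orthogonal to a Chebyshev system of $n$ functions has at least $n$; see, for example, Musin (2009). Steinerberger (2017, 2018) gives quantitative results for functions with little or no low-frequency content relative to a Laplace or Sturm–Liouville operator. For arbitrary orthonormal systems, lower bounds on oscillation go back to Rudin (1952). To our recollection linear growth under a fixed bound is already found there, and we claim no novelty for it. We know of no result giving the sharp dependence on the bound.

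The Haar system suggests that the number of slope factors bounded by $M$ should be of order $M^2$. In Section 2 we show that it is larger by a factor of order $\log^2M$, and we find the asymptotic constant. Section 3 gives a necessary and sufficient condition for infinite systems with a nondecreasing envelope. The critical amplitude is $(r/\log r)^{1/2}$, below the amplitude $r^{1/2}$ of the Haar system. Section 4 treats surfaces.

The logarithm is the one in the Rademacher–Menshov theorem, and Theorem 1 is proved by the same dyadic chaining. The criterion in Section 3 resembles the dual of Tandori's (1962) condition for unconditional convergence. The classical extremal systems are built from the Hilbert matrix, which is also behind the constant $1/\pi$ for triangular truncation [Angelos, Cowen and Narayan (1992)]. Bounded versions of these systems are known when sign changes are not counted; see Kashin and Saakyan (1989). Our main task is to control amplitude and sign changes together while keeping exact orthogonality. We do this with a random pattern of signed points whose pair correlation vanishes identically.

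**2. Bounded principal components.** Let $Z(f)$ be the least $k$ for which $[0,1]$ splits into $k+1$ intervals, on each of which $f\ge0$ a.e. or $f\le0$ a.e. Zeros without a change of sign are not counted. For continuous $f$, let $K(f)$ be the least number of intervals of monotonicity, so that $K(f)-1$ counts peaks and valleys. Both numbers may be infinite. We write $\|\cdot\|$ for the $L^2$-norm.

Every orthonormal system of $C^\infty$ functions arises from a smooth random function. Take independent $\beta_r\sim N(0,\lambda_r)$, with strictly decreasing $\lambda_r>0$ such that $\sum_r\lambda_r^{1/2}\|\gamma_r\|_{C^r}<\infty$. Then $\sum_r\beta_r\gamma_r$ has $C^\infty$ paths, and the $\gamma_r$ are its principal components with nonzero eigenvalue. We therefore state the results for orthonormal systems, which are not required to be complete.

2.1. *Lower bounds on oscillation.* These bounds are deterministic and apply equally to empirical eigenfunctions.

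THEOREM 1. *Let $\gamma_1,\ldots,\gamma_N$ be orthonormal in $L^2[0,1]$.*

(i) *We have*
$$\sum_{r=1}^N\frac{\|\gamma_r\|_1^2}{Z(\gamma_r)+1}\le(3+\log_2N)^2.$$

(ii) *If $\|\gamma_r\|_\infty\le M$ for all $r$, then*
$$\frac1N\sum_{r=1}^N\{Z(\gamma_r)+1\}\ge\frac{N}{4M^2(5+2\log_2M)^2}.$$

(iii) *If, in addition, the $\gamma_r$ are continuous, then $N^{-1}\sum_rK(\gamma_r)\ge N/(5M^2)$.*

All proofs are deferred to the Appendix. For an infinite system with a common bound $M$, part (ii) shows that $Z(\gamma_r)\to\infty$. Applied to the $\lceil N/2\rceil$ functions with the fewest crossings, it shows that at least half of the first $N$ components satisfy $Z(\gamma_r)+1\ge cN/\{M\log(eM)\}^2$, with an absolute $c>0$. In this sense the remark of Benko, Härdle and Kneip holds under their assumption. Monotonicity in $r$ cannot be expected, because the eigenvalues may be rearranged.

Part (iii) is elementary and included for comparison. Its order is sharp when $N\ge M^2\ge2$: split $[0,1]$ into $\lfloor M^2/2\rfloor$ equal intervals and use the first sine functions of each. The logarithm in (ii) might therefore look like a defect of the proof. We show next that it is not.

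2.2. *Sharpness.* For $M\ge1$, let $N(k,M)$ be the largest size of an orthonormal system with $\|\gamma_r\|_\infty\le M$ and $Z(\gamma_r)\le k$ for all $r$. Orthogonal functions of constant sign have disjoint supports, so $N(0,M)=\lfloor M^2\rfloor$. A single sign change alters the order of magnitude.

THEOREM 2. (i) *As $M\to\infty$,*
$$N(1,M)=\Big\{\frac4{\pi^2}+o(1)\Big\}M^2\log^2M.$$

(ii) *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $M\ge1$,*
$$c\,kM^2\log^2(eM)\le N(k,M)\le C\,kM^2\log^2(eM).$$

*For sufficiently large $M$, the lower bounds are attained by $C^\infty$ functions.*

Equivalently, the smallest common amplitude of $N$ orthonormal functions with at most one sign change is asymptotic to $\pi\sqrt N/\log N$.

REMARK. The following example illustrates the construction. Put a positive point at the origin and three negative points to its left, at independent exponential distances. The three pairs of opposite sign and the three pairs of equal sign have the same distribution of distances, so their correlations cancel. Next add five positive points to the right, on a much larger scale. On that scale the first four points act as a charge $-2$, and the correlations nearly cancel again because $2\cdot5=\binom52$. After $n$ such steps there are $(n+1)^2$ points, negative on one side of the origin and positive on the other. Lemma 1 in the Appendix makes the cancellation exact for scales in geometric progression. Sliding the pattern across $N$ cells then produces $N$ orthogonal functions, each with one sign change.

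We have not determined the asymptotic constant for $k\ge2$.

**3. Components of growing amplitude.** We now let the bound depend on $r$ and ask when the number of zero crossings has to be unbounded.

THEOREM 3. *For a sequence $0<M_1\le M_2\le\cdots$, the following statements are equivalent.*

(i) *$\sum_{r\le N}M_r^{-2}=O(\log^2N)$ as $N\to\infty$.*

(ii) *There is an infinite orthonormal system with $\|\gamma_r\|_\infty=O(M_r)$ and $\sup_rZ(\gamma_r)<\infty$.*

(iii) *There is an infinite orthonormal system of $C^\infty$ functions with $\|\gamma_r\|_\infty=O(M_r)$ and $Z(\gamma_r)\le1$ for all $r$.*

Thus the zero crossings are unbounded whenever $\|\gamma_r\|_\infty=o\{(r/\log r)^{1/2}\}$, and $o$ cannot be replaced by $O$. The threshold differs from the finite-system amplitude $\sqrt N/\log N$ because the envelope has to hold at every index.

By Theorem 1(iii), peaks and valleys are unbounded as soon as $\|\gamma_r\|_\infty=o(r^{1/2})$. The two kinds of oscillation therefore separate. There is a smooth Gaussian random function with infinitely many principal components, each changing sign at most once, whose amplitudes force the number of peaks to be unbounded.

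**4. Implied volatility surfaces and other random fields.** When moneyness and maturity are analyzed jointly, the components are functions on a square. More generally, let $d\ge2$. For $f$ on $(0,1)^d$, let $\operatorname{Per}(f)$ be the perimeter of $\{f>0\}$ inside the cube. For continuous $f$ this is at most the $(d-1)$-dimensional Hausdorff measure of the zero set; see Ambrosio, Fusco and Pallara (2000).

THEOREM 4. *Let $d\ge2$. There are constants $c_d,C_d>0$ with the following properties.*

(i) *If $\gamma_1,\ldots,\gamma_N$ are orthonormal in $L^2((0,1)^d)$ and $L=N^{-1}\sum_r\|\gamma_r\|_1$ satisfies $NL^2\ge4$, then*
$$\frac1N\sum_{r=1}^N\operatorname{Per}(\gamma_r)\ge c_dN^{1/d}L^2.$$
*In particular, if $\|\gamma_r\|_\infty\le M$ and $N\ge4M^2$, the average is at least $c_dN^{1/d}/M^2$.*

(ii) *Whenever $N\ge M^2\ge1$, there are $N$ orthonormal functions bounded by $M$ with $\operatorname{Per}(\gamma_r)\le C_dN^{1/d}/M^2$.*

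Part (i) has the form of the nodal bound of Hezari and Sogge (2012) for a single Laplace eigenfunction, namely frequency times squared $L^1$-norm. On average, then, a bound of that form needs no differential equation. The logarithmic gain of Theorem 2 is special to curves.

## APPENDIX: MATHEMATICAL PROOFS

We use two elementary facts. If $\|\gamma\|=1$, then $\|\gamma\|_1\ge1/\|\gamma\|_\infty$. If $P$ is an orthogonal projection and the $\gamma_r$ are orthonormal, then
$$\sum_r\|P\gamma_r\|^2\le\operatorname{rank}P.\tag{1}$$

PROOF OF THEOREM 1. We may assume that all $Z_r=Z(\gamma_r)$ are finite. Choose a $\pm1$-valued step function $s_r$ with $Z_r$ jumps such that $\langle\gamma_r,s_r\rangle=\|\gamma_r\|_1$. Let $P_m$ average over the $m$ equal cells of $[0,1]$. Then
$$\|(P_{2m}-P_m)s_r\|^2\le\|s_r-P_ms_r\|^2\le Z_r/m.$$
Take powers of two $m_0\le m_1$ with $N\le m_1<2N$, and write
$$I=P_{m_0}+\sum_{m_0\le m<m_1}(P_{2m}-P_m)+(I-P_{m_1}),$$
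where $m$ runs through powers of two. Apply the Cauchy–Schwarz inequality to each term. Use (1) for the terms of finite rank, and $\sum_r\|\gamma_r\|^2\le m_1$ for the last. For any weights $a_r\ge0$ this gives
$$\sum_ra_r\|\gamma_r\|_1\le\Big(m_0\sum_ra_r^2\Big)^{1/2}+\Big(1+\log_2\frac{m_1}{m_0}\Big)\Big(\sum_ra_r^2Z_r\Big)^{1/2}.\tag{2}$$
Assertion (i) follows with $m_0=1$ and $a_r=\|\gamma_r\|_1/(Z_r+1)$.

Assertion (ii) is trivial if $N<4M^2$. Otherwise take $a_r=1$, and let $m_0$ be the largest power of two not exceeding $N/(4M^2)$. Then $m_1/m_0\le16M^2$, and (2) yields
$$\frac N{2M}\le(5+2\log_2M)\Big(\sum_rZ_r\Big)^{1/2}.$$

For (iii), the total variation of $\gamma_r$ is at most $2MK(\gamma_r)$. The variance on a cell is at most a quarter of the squared oscillation, so $\|\gamma_r-P_m\gamma_r\|^2\le M^2K(\gamma_r)/m$. By (1), $N\le m+M^2\sum_rK(\gamma_r)/m$. Take $m=\lceil N/2\rceil$ if $N\ge2$; the case $N=1$ is trivial. $\square$

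The constructions for Theorems 2 and 3 rest on two lemmas.

LEMMA 1. *Let $0<\eta<1$. For every sufficiently small $\delta>0$ there is a random finite family of points $\xi_i\in\mathbb R$ and signs $e_i=\pm1$, $1\le i\le\nu$, with $e_i\xi_i\ge0$ and $\mathrm E\nu^2<\infty$, having the following properties.*

(a) *Its law is invariant under $(\xi_i,e_i)_i\mapsto(-\xi_i,-e_i)_i$.*

(b) *$\mathrm E\sum_{i\ne j}e_ie_j\psi(\xi_i-\xi_j)=0$ for every bounded measurable $\psi$.*

(c) *$\mathrm E\nu\ge(1-\eta)\pi^{-2}\log^2(1/\delta)$.*

(d) *$\mathrm E\{A^2(1+2B)\}\le1+\eta$, where $B=\max_i|\xi_i|$ and $A\ge1$ is the largest number of points in an interval of length $\delta$.*

PROOF. Fix $h>0$ and $0<\tau<1$, and put $\rho=e^{-h}$. Constants may depend on $h$ and $\tau$, but not on $\delta$. Let $n$ be the largest integer with $\delta n^{16}e^{hn}\le1$, so that $n\sim h^{-1}\log(1/\delta)$ as $\delta\to0$. For $1\le l\le n$ define
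$$u_l=\frac{(-\rho)^l}{\delta n^9},\qquad w_l=\prod_{j\ne l}\Big|\frac{u_l+u_j}{u_l-u_j}\Big|.$$

*Step 1: weights.* We have $w_l=\Pi_{l-1}\Pi_{n-l}$, where
$$\Pi_m=\prod_{i=1}^m\frac{1+(-\rho)^i}{1-(-\rho)^i}.$$
Gauss's identity $\prod_{i\ge1}(1-z^i)/(1+z^i)=\sum_{j\in\mathbb Z}(-1)^jz^{j^2}$, taken at $z=-\rho$, gives
$$\Pi_\infty^{-1}=\sum_{j\in\mathbb Z}e^{-hj^2}\le1+\sqrt{\pi/h}.$$
Hence the $w_l$ lie between two positive constants, and
$$w:=\Pi_\infty^2\ge h(\sqrt h+\sqrt\pi)^{-2}.\tag{3}$$
There is also a constant $j_0\ge1$ with $w_l\ge(1-\tau/2)w$ for $j_0\le l\le n-j_0$.

For a small constant $\vartheta>0$ and $j\in\mathbb Z$, set
$$q_j=\min\{(1-\tau)w,\ \vartheta(j-j_0)_+,\ \vartheta(n-j_0-j)_+\}.$$
For $1\le l\le n$, set
$$p_l=\frac{q_l}{w_l},\qquad a_l=2w_l\Big(1+\sum_{j=1}^n\frac{q_ju_j}{u_j+u_l}\Big).$$
Then $0\le p_l\le1-\tau/2$. With $\kappa_i=(-\rho)^i/\{1+(-\rho)^i\}$,
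$$\sum_j\frac{q_ju_j}{u_j+u_l}=\sum_{j<l}q_j+\frac{q_l}2+\sum_{i\ge1}\kappa_i(q_{l+i}-q_{l-i}).$$
The sequence $(q_j)$ is $\vartheta$-Lipschitz. The last sum is therefore at most $2\vartheta(1-\rho)^{-3}$ in absolute value, which is below $1/2$ for small $\vartheta$. Moreover $q_{l-i}\ge(q_l-i\vartheta)_+$, so the first two terms add up to at least $q_l^2/(2\vartheta)$. Consequently
$$a_l\ge w_l(1+q_l^2/\vartheta)\ge2w_l^2p_l/\sqrt\vartheta.$$
Fixing $\vartheta$ small enough, we obtain
$$0<a_l=O(n),\qquad a_l\ge p_l/(1-p_l).\tag{4}$$

*Step 2: the pattern.* Let $m_l=\lceil a_l\rceil$ and $b_l=(p_la_l/m_l)^{1/2}\le1$. By (4), $p_lm_l\le a_l$, so $m_lb_l\le a_l$. Let $\nu_l$ be the sum of independent $\operatorname{Bin}(m_l,b_l)$ and $\operatorname{Poisson}(a_l-m_lb_l)$ variables. Then
$$\mathrm E\nu_l=a_l,\qquad\mathrm E\nu_l(\nu_l-1)=a_l^2-p_la_l.$$
The pattern consists of a point at $0$ with sign $+1$, together with $n$ independent layers. Layer $l$ has $\nu_l$ points of sign $(-1)^l$. Each is located at an independent standard exponential variable divided by $u_l$. Thus $e_i\xi_i\ge0$ and $\mathrm E\nu=1+\sum_la_l$.

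*Step 3: cancellation.* Consider the rational function
$$F(s)=\prod_{l=1}^n\frac{s-u_l}{s+u_l}\cdot\Big(1-\sum_{j=1}^n\frac{q_ju_j}{s-u_j}\Big).$$
Its only poles are simple ones at the $-u_l$, and $F(\infty)=1$. The ratio $(u_l+u_j)/(u_l-u_j)$ is negative exactly when $j<l$. Computing the residue at $-u_l$ and the value at $u_l$ gives
$$F(s)=1+\sum_l(-1)^la_l\frac{u_l}{s+u_l},\qquad F(u_l)=(-1)^l\frac{p_l}2.$$
It follows that
$$F(s)F(-s)=1+\sum_lp_la_l\frac{u_l^2}{u_l^2-s^2}.\tag{5}$$
Indeed, both sides are even and tend to $1$ at infinity. Both have at most simple poles, located at $\pm u_l$, and both have residue $p_la_lu_l/2$ at $-u_l$.

For real $\omega$, a point of layer $l$ satisfies $\mathrm Ee^{-\mathrm i\omega\xi}=u_l/(u_l+\mathrm i\omega)$. By independence of the layers and (5),
$$\mathrm E\Big|\sum_je_je^{-\mathrm i\omega\xi_j}\Big|^2=|F(\mathrm i\omega)|^2+\sum_l\Big(a_l-p_la_l\frac{u_l^2}{u_l^2+\omega^2}\Big)=\mathrm E\nu.$$
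The diagonal terms of the square contribute exactly $\mathrm E\nu$. Hence the finite signed measure $\mathrm E\sum_{i\ne j}e_ie_j\delta_{\xi_i-\xi_j}$ has zero Fourier transform, which proves (b).

*Step 4: size.* At $s=0$, identity (5) gives
$$\mathrm E\nu\ge1+\sum_lp_la_l=\Big(1+\sum_jq_j\Big)^2=\{(1-\tau)wn+O(1)\}^2.$$
By (3), property (c) holds if $h$ and $\tau$ were chosen small enough.

By (4), $\nu-1$ is a sum of independent Bernoulli and Poisson variables with total mean $O(n^2)$. Thus $\mathrm E\nu^j=O(n^{2j})$ for $j\le4$. Condition on the numbers $\nu_l$. Every point other than the initial one has a density bounded by $(\delta n^9)^{-1}$ and mean absolute value at most $n^{-7}$. The conditional probability of $A>1$ is therefore at most $\nu^2n^{-9}$, and the conditional mean of $B$ is at most $\nu n^{-7}$. Since $A\le\nu$,
$$\mathrm E\{A^2(1+2B)\}\le1+n^{-9}\mathrm E\nu^4+2n^{-7}\mathrm E\nu^3=1+O(1/n).$$
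This proves (d). Finally, reverse all locations and signs with probability $1/2$. This gives (a) and preserves the other properties. $\square$

LEMMA 2. *For $0<\eta<1$ there is $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, let $J\subset[0,1]$ be an interval of length $\ell$, and suppose that*
$$0<\mu_r\le\delta\ell\quad(1\le r\le m),\qquad\sum_{r=1}^m\mu_r\le(1-\eta)\pi^{-2}\ell\log^2(1/\delta).$$
*Then there are orthonormal $C^\infty$ functions $\gamma_1,\ldots,\gamma_m$, supported in the interior of $J$, with*
$$\int\gamma_r=0,\qquad Z(\gamma_r)\le1,\qquad\|\gamma_r\|_\infty^2\le1/\mu_r.$$
*Given $\varepsilon>0$, they can all be taken constant on each of at most $(m+1)^2$ disjoint subintervals of $J$ with total length at least $(1-\varepsilon)\ell$.*

PROOF. By rescaling, let $J=[0,1]$. Apply Lemma 1 with a tolerance $\eta'$ satisfying $(1+\eta')^2(1-\eta)\le1-\eta'$. Choose consecutive disjoint intervals $I_1,\ldots,I_m\subset[0,1]$ with
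$$|I_r|=(1+\eta')^2\mu_r/\mathrm E\nu.$$
They fit by (c), and $|I_r|\le\delta$ for small $\delta$. For $z\in[-B,1+B]$ define
$$y_r=A^{-1}\sum_ie_i\,1\{z+\xi_i\in I_r\}.$$
Intervals to the left of $z$ receive only negative points, and those to its right only positive ones. Hence $y=(y_1,\ldots,y_m)$ lies in the compact set
$$\mathcal Y=\bigcup_{j=0}^m\{y\in[-1,1]^m:\ y_r\le0\text{ for }r\le j,\ y_r\ge0\text{ for }r>j\}.$$

Let $\sigma$ be the image of the measure $A^2\,dz\,d\mathrm P$ under the map to $y$. Its mass $W$ is at most $1+\eta'$ by (d). Properties (a) and (b) give
$$\int y_r\,d\sigma=|I_r|\,\mathrm E\Big(A\sum_ie_i\Big)=0,$$
$$\int y_ry_s\,d\sigma=\mathrm E\sum_{i,j}e_ie_j\,\big|I_r\cap(I_s+\xi_i-\xi_j)\big|=\mathrm E\nu\,|I_r|\,1\{r=s\}.$$
By Carathéodory's theorem, applied to $(y,yy^\top)$, we may replace $\sigma$ by a measure on $\mathcal Y$ with at most $(m+1)^2$ atoms and the same mass, first moments and second moments.

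Sort the atoms by their index $j$ in the definition of $\mathcal Y$. Assign them consecutive subintervals of $[0,1]$, of length equal to their mass divided by $W$. Let $\phi\ge0$ be smooth and compactly supported in $(0,1)$, with $\int\phi^2=1$ and $\phi^2\le1+\eta'$, and constant on an interval of length at least $1-\varepsilon$. On the subinterval $[t_0,t_0+v]$ of an atom $y$, put
$$\gamma_r(t)=\Big(\frac W{\mathrm E\nu\,|I_r|}\Big)^{1/2}y_r\,\phi\Big(\frac{t-t_0}v\Big).$$
These functions are orthonormal, have integral zero and satisfy the stated bound. Each $\gamma_r$ is nonnegative while $j<r$ and nonpositive afterwards. $\square$

PROOF OF THEOREM 2. Lemma 2 with $\ell=1$ and $\mu_r=\delta=M^{-2}$ gives the lower bound in (i).

For the upper bound, take $N$ orthonormal functions bounded by $M$, each with at most one sign change, and put $S=N/M^2$. After changing signs and relabeling, there are $t_1\le\cdots\le t_N$ such that $\gamma_r\ge0$ before $t_r$ and $\gamma_r\le0$ after it. Let $t$ be uniform on $[0,1]$ and let $j=\#\{r:t_r<t\}$. For $1\le i\le N$ define
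$$f_i=\gamma_{j+i}(t)/M,\qquad g_i=-\gamma_{j+1-i}(t)/M,\qquad y_i=i-\tfrac12,$$
where functions with an index outside $\{1,\ldots,N\}$ are zero. Then $f_i,g_i\in[0,1]$, and the numbers $m_i=\mathrm E(f_i^2+g_i^2)$ add up to $S$.

For each $v>0$, orthogonality gives $\mathrm E\sum_{r\ne s}e^{-v|r-s|}\gamma_r(t)\gamma_s(t)=0$. With $F=\sum_if_ie^{-vy_i}$ and $G=\sum_ig_ie^{-vy_i}$, this reads
$$\mathrm E\sum_{i\ne l}(f_if_l+g_ig_l)e^{-v|y_i-y_l|}=2\,\mathrm E(FG)\le\mathrm E(F^2+G^2).$$
Introduce the kernel
$$H(x,y)=e^{-|x-y|}-e^{-x-y}=2\int_0^{x\wedge y}e^{-(x-z)}e^{-(y-z)}\,dz,\qquad x,y>0,$$
which is nonnegative and positive semidefinite. The preceding inequality becomes
$$\mathrm E\sum_{i\ne l}(f_if_l+g_ig_l)H(vy_i,vy_l)\le\sum_im_ie^{-2vy_i}.$$
Fix $R>1$. Keep on the left only the indices in $I=\{i:vy_i\le R\}$, and add their diagonal terms to both sides. We obtain
$$\mathrm E\sum_{i,l\in I}(f_if_l+g_ig_l)H(vy_i,vy_l)\le D(v):=\sum_{i\in I}m_i+e^{-2R}S.\tag{6}$$

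The function $\Psi(x)=\int_0^\infty H(x,y)\,dy/y$ is positive and continuous. By Frullani's integral,
$$\int_0^\infty\Psi(x)\frac{dx}x=\int_0^\infty\log\frac{1+z}{|1-z|}\,\frac{dz}z=\frac{\pi^2}2.$$
Apply the Cauchy–Schwarz inequality for $H$ to the measures $\sum_{i\in I}f_i\delta_{vy_i}$ and $dy/y$, and do the same with $g_i$. Since $m_i\le\mathrm E(f_i+g_i)$, inequality (6) yields
$$\sum_{i:\,1/R\le vy_i\le R}m_i\Psi(vy_i)\le\pi\sqrt{D(v)}.\tag{7}$$

Take $v=1/(Ry_i)$ in (7) and use $D(v)\le2S$. This shows that
$$\sum_{l:\,y_i\le y_l\le R^2y_i}m_l\le C_R\sqrt S,$$
with $C_R$ depending only on $R$. Put $S_i=m_1+\cdots+m_i$, $S_0=0$ and $\Delta=C_R\sqrt S+e^{-2R}S$. Then $D(v)\le S_{i-1}+\Delta$ whenever $vy_i\ge1/R$.

Now divide (7) by $\sqrt{D(v)}$ and integrate against $dv/v$ over $[1/(RN),2R]$. With $J_R=\int_{1/R}^R\Psi(x)\,dx/x$,
$$\pi\log(2R^2N)\ge J_R\sum_i\frac{m_i}{\sqrt{S_{i-1}+\Delta}}\ge J_R\int_0^S\frac{dz}{\sqrt{z+\Delta}}\ge2J_R(\sqrt S-\sqrt\Delta).$$
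Here $\sqrt\Delta\le C_R^{1/2}S^{1/4}+e^{-R}\sqrt S$. Let $N\to\infty$ and then $R\to\infty$. Since $J_R\to\pi^2/2$, we get
$$N/M^2\le\{1+o(1)\}\pi^{-2}\log^2N.$$
For $N=N(1,M)$, Theorem 1(ii) gives $\log N\le\{2+o(1)\}\log M$. This completes (i).

The upper bound in (ii) follows from Theorem 1(ii). For the lower bound, let $q$ be the largest power of two with $2q-1\le k$, and let $(\epsilon_{ab})_{0\le a,b<q}$ be a Hadamard matrix. Given a system $(\gamma_r)$ with at most one sign change per function, define
$$\gamma_{r,a}(t)=\epsilon_{ab}\,\gamma_r(qt-b),\qquad b/q\le t<(b+1)/q.$$
These functions are orthonormal, have the same bound, and change sign at most $2q-1$ times. They are smooth if the $\gamma_r$ come from Lemma 2. Thus $N(k,M)\ge kN(1,M)/4$. Together with (i) and $N(1,M)\ge1$, this proves (ii). $\square$

PROOF OF THEOREM 3. Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1(i).

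Assume (i). Put $\mu_r=\kappa M_r^{-2}$ for a small constant $\kappa>0$. Let $N_n=2^{2^n}$, and call $\{r:N_n<r\le N_{n+1}\}$ block $n$. By (i) and monotonicity, there is a constant $C$, independent of $n$ and $\kappa$, such that
$$\sum_{r\in\text{block }n}\mu_r\le C\kappa4^n,\qquad\max_{r\in\text{block }n}\mu_r\le C\kappa4^n/N_n.\tag{8}$$
For block $n$ we use Lemma 2 with $\eta=1/2$ and $\delta_n=N_n^{-1/2}$. Choose $n_0\ge2$ so that $\delta_n<\delta_0$ and $40\delta_n\le\log^2(1/\delta_n)$ for all $n\ge n_0$.

Split $[0,1]$ into five equal parts. The finitely many indices $r\le N_{n_0}$ receive smooth nonnegative functions with disjoint supports in the fifth part. Assign the blocks $n\ge n_0$ to the other four parts according to $n$ modulo $4$. In each part we treat the blocks in increasing order and maintain the following property.

*Before block $n$ is treated, the part contains at most $5N_{n-2}=5N_n^{1/4}$ disjoint intervals, of total length at least $1/10$, on each of which all previously constructed functions are constant.*

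Initially the whole part serves as one such interval. Call an interval long if its length $\ell$ is at least $N_n^{-1/4}/100$. The long intervals have total length at least $1/20$. The sequence $4^nN_n^{-1/4}$ is bounded. So, for $\kappa$ small independently of $n$, (8) gives $\mu_r\le\delta_n\ell$ for every long interval and every $r$ in block $n$.

Give each long interval the capacity $\ell\log^2(1/\delta_n)/20$, which Lemma 2 permits. Each $\mu_r$ is at most half of any capacity. Assign the indices of the block to the long intervals in turn, moving to the next interval when the next index does not fit. An interval is left only when it is at least half full. The total capacity is at least an absolute constant times $4^n$. By (8), all indices are therefore placed if $\kappa$ is small enough.

Apply Lemma 2 in every interval that is used. The new functions have integral zero, and the earlier ones are constant on that interval, so the system remains orthonormal. Also $Z(\gamma_r)\le1$ and $\|\gamma_r\|_\infty\le\kappa^{-1/2}M_r$.

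Replace each used interval by its intervals of constancy from Lemma 2. The total number of intervals is then at most
$$5N_{n-2}+4N_{n+1}^2\le5N_{n+2},$$
as required for block $n+4$. Choosing the values of $\varepsilon$ for the different blocks with sum below $1/2$ keeps the total length above $1/10$ at every stage. This proves (iii). $\square$

PROOF OF THEOREM 4. For (i), let $\bar P$ be the average perimeter, which we may assume finite, and put $s_r=2\cdot1\{\gamma_r>0\}-1$. For $m=2^{jd}$, let $P_m$ average over the $m$ dyadic subcubes. The $L^1$ Poincaré inequality on each subcube gives
$$\|s_r-P_ms_r\|^2\le2\|s_r-P_ms_r\|_1\le Cm^{-1/d}\operatorname{Per}(\gamma_r),$$
where $C$ depends only on $d$. Decompose the identity as in the proof of (2), with $m_0=1$ and $N\le m_1<2^dN$. Successive differences have rank at most $2^dm$, so
$$NL\le\sqrt N+C(N\bar P)^{1/2}\sum_{m\le m_1}m^{1/2-1/(2d)}.$$
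Because $d\ge2$, the geometric sum is $O(N^{1/2-1/(2d)})$. Since $\sqrt N\le NL/2$, assertion (i) follows.

For (ii), let $j=\lfloor M^{2/d}\rfloor$, and let $q$ be the least power of two with $(jq)^d\ge N$. Split the cube into $j^d$ equal subcubes. On each, take the $q^d$ tensor products of the first $q$ Walsh functions, multiplied by $j^{d/2}\le M$ and extended by zero. These functions are orthonormal, and each has perimeter at most $Cqj^{1-d}$. Since $q\le2N^{1/d}/j$ and $j^d\ge2^{-d}M^2$, any $N$ of them prove (ii). $\square$
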